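# Noise-Adaptive Online Multiclass Prediction on Graphs via Electrical Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an efficient algorithm for online multi-class node classification whose regret adapts to the amount of label noise. On every weighted graph, for every order of the nodes and at every noise level, its regret is within a factor $O(\log n)$ of that of the best learner who knows the order and the noise level in advance. This factor is optimal. The guarantee is never worse than the spectral bound of Rakhlin and Sridharan, is polynomially better on paths and grids, and removes their factor $2(1-1/k)$ on the comparator's loss.

We also give a version with polylogarithmic time per round, and we treat signed graphs, where the offline benchmark is NP-hard.

## 1 Introduction

The $n$ nodes of a known network arrive one at a time, and we must guess the class of each before it is revealed. We expect the labels to agree with a labeling that is smooth on the network, apart from some exceptions. How many mistakes beyond those exceptions are unavoidable, and can an efficient method come close to that number?

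Let $\mathbf v=(v_1,\dots,v_n)$ be an ordering of the node set $V$, with labels $\mathbf y\in[k]^n$, where $2\le k\le n$. Both sequences are fixed in advance. On round $t$ the learner sees $v_t$, makes a randomized prediction $\widehat y_t$, and observes $y_t$. Given a positive semidefinite matrix $L$ and $\kappa>0$, the benchmark is

$$F_\kappa=\Big\{f:V\to[k]\ :\ \sum_{i=1}^k \mathbf 1_{f=i}^{\mathsf T}L\,\mathbf 1_{f=i}\le\kappa\Big\}.$$

The *noise level* of the sequence and the regret of an algorithm $\mathcal A$ are

$$\ell(\mathbf y)=\min_{f\in F_\kappa}\sum_{t}\mathbf 1\{f(v_t)\ne y_t\},\qquad \mathrm{Reg}_{\mathcal A}(\mathbf y)=\mathbb E\sum_t\mathbf 1\{\widehat y_t\ne y_t\}-\ell(\mathbf y).$$

Let $M=(L/2\kappa+I_n/2n)^{-1}$. Rakhlin and Sridharan [20, Theorem 6] gave a method, running in time $O(kn)$ per round, whose expected number of mistakes is at most

$$2\left(1-\tfrac1k\right)\ell(\mathbf y)+\sqrt{2\,\mathrm{trace}(M)}.\tag{1}$$

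Zhou, Sun and Babanezhad [22] accelerated it by approximating $M$ locally. Slower methods based on convex programming [18, 19] have leading constant one, with regret bounded by the Rademacher complexity of a relaxation of $F_\kappa$. None of these additive terms decreases with the noise level.

Noise-dependent bounds of order $\sqrt{\ell d}+d$ are known for general classes. They hold with $d=\log|F_\kappa|$ for exponential weights [6], and with $d$ the Littlestone dimension for two classes [9]. These methods are not efficient in general. Since a node never appears twice, the rate can also be polynomially too large for our problem.

We therefore compare with the minimax value at a given order and noise level,

$$\mathcal V_{\mathbf v}(\kappa,\ell)=\inf_{\mathcal A}\ \max_{\mathbf y:\ \ell(\mathbf y)\le\ell}\mathrm{Reg}_{\mathcal A}(\mathbf y),\qquad \ell\in\{0,\dots,n\}.$$

The infimum is over all learners, which may know $\mathbf v$ and $\ell$ and use unlimited computation. An algorithm that knows neither is *$c$-competitive* if its regret is at most $c\,\mathcal V_{\mathbf v}(\kappa,\ell)$ for all $\mathbf v$, all $\ell$, and all $\mathbf y$ with $\ell(\mathbf y)\le \ell$.

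Suppose $L$ is the Laplacian of a graph with weights $w\ge0$. Then $F_\kappa$ consists of the labelings whose disagreeing edges weigh at most $\kappa/2$. Write $w(\partial Q)$ for the weight of the edges leaving a set $Q$, and define

$$\Psi(\kappa,\ell)=\max\Big\{\sum_j\sqrt{n_j}\ :\ \sum_j w(\partial Q_j)\le\frac\kappa2,\ \ \sum_j(n_j-1)\le\ell\Big\}.\tag{2}$$

The maximum is over disjoint sets $Q_j\subseteq V$ and integers $1\le n_j\le|Q_j|$.

**Lemma 1.** *For every order $\mathbf v$, we have $\mathcal V_{\mathbf v}(\kappa,\ell)\ge\Psi(\kappa,\ell)/\sqrt8$.*

The proof is in the Appendix.

Our main result is that an efficient algorithm attains this lower bound up to one logarithm. Section 2 treats the surrogate loss, for arbitrary $L$. Section 3 develops the algorithm, and Section 4 covers faster prediction and signed graphs. Throughout, $C$ denotes a universal constant that may change from line to line, and running times count operations on real numbers.

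**Theorem 2** (Informal, see Theorem 11 and Proposition 12). *On every weighted graph there is an algorithm, with polynomial pre-processing and $O(kn\log n)$ time per round, whose expected number of mistakes is at most*

$$\ell(\mathbf y)+\min\Big\{\sqrt{(1-\tfrac1k)\,\mathrm{trace}(M)}+1,\ \ C\,\Psi(\kappa,\ell(\mathbf y))\log n\Big\}.$$

*It is $O(\log n)$-competitive, and no algorithm is $o(\log n)$-competitive on all graphs.*

Since $\mathrm{trace}(M)\ge2n$, this bound is always smaller than (1). Two examples show how large the gain can be.

- On a path with $\kappa=2$, the additive term in (1) has order $n^{3/4}$. Ours is $O(\sqrt{\ell+1}\,\log n)$.
- On a square grid or a bounded-degree expander, $\sqrt{|Q|}=O(w(\partial Q))$ whenever $|Q|\le n/2$. For $1\le\kappa\le n$ our term is thus $O((\kappa+\sqrt\ell)\log n)$. The term in (1) is $\Omega(\sqrt{\kappa n})$, and the general rate $\sqrt{\ell d}$ is $\Omega(\sqrt{\kappa\ell})$.

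## 2 A Linear Surrogate Loss

As in [20], a score vector $\psi\in\mathbb R^k$ determines the distribution $q(\psi)$ with $q_i=[\psi_i-\tau]_+$, where $\tau$ makes the entries sum to one. The factor in (1) comes from a hinge loss, which is used when the outcome $y$ lies outside the support of $q$. We instead add $y$ to the support and use a linear loss with gradient

$$\nabla=\frac{\mathbf 1_S}{|S|}-e_y,\qquad S=\mathrm{supp}(q)\cup\{y\}.\tag{3}$$

Note that $\|\nabla\|_\infty\le1$ and $\|\nabla\|_2^2=1-1/|S|\le1-1/k$. Call round $t$ *active* if $\nabla_t\neq0$, and let $N$ be the number of active rounds.

**Lemma 3.** *For every probability vector $p$,*

$$p_y-q_y\le\nabla^{\mathsf T}(\psi-p).\tag{4}$$

*Moreover, if $f$ makes $\ell$ mistakes and $\delta\ge0$, then*

$$\sum_t(1-q_t(y_t))-\ell\ \le\ \sum_t\nabla_t^{\mathsf T}\big(\psi_t-(1+\delta)e_{f(v_t)}\big)+\delta\Big(\ell-\frac N2\Big).\tag{5}$$

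Inequality (4) is a version, tailored to the simplex, of the constraint reduction of Cutkosky and Orabona [8]. The negative term in (5) is what lets us adapt to the noise.

*Proof of Lemma 3.* Let $d=q_y-(\psi_y-\tau)\ge0$. Then $\sum_{i\in S}(\psi_i-\tau)=1-d$, so

$$\nabla^{\mathsf T}\psi=\frac{1-d}{|S|}-q_y+d\ge\frac1{|S|}-q_y.$$

Since $\nabla^{\mathsf T}p\le1/|S|-p_y$, we obtain (4).

On an active round $|S|\ge2$, which gives $\nabla_t^{\mathsf T}e_{f(v_t)}\le\mathbf 1\{f(v_t)\ne y_t\}-\frac12$. Hence $\sum_t\nabla_t^{\mathsf T}e_{f(v_t)}\le\ell-N/2$. Summing (4) with $p=e_{f(v_t)}$ now gives (5). □

**Corollary 4.** *For every positive semidefinite $L$ and every $k$, regret at most $\sqrt{(1-1/k)\,\mathrm{trace}(M)}$ is attainable in time $O(kn)$ per round.*

*Proof.* If $\|\nabla_t\|_2\le D$ for all $t$, the closed-form scores of [20, Lemma 5] satisfy $\sum_t\nabla_t^{\mathsf T}(\psi_t-e_{f(v_t)})\le D\sqrt{\mathrm{trace}(M)}$ for all $f\in F_\kappa$. They do not depend on the order of future nodes. Use them with the gradients (3), and apply (5) with $\delta=0$. □

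## 3 Node Classification in Weighted Networks

In this section $L$ is the Laplacian of a graph with nonnegative weights. Earlier mistake bounds for this case use graph kernels [12], low-congestion routing [10] and random spanning trees [5]. The last of these is near-optimal for noiseless labels in terms of the resistance-weighted cut. With noise, the sizes of the clusters matter as well. The next lemma identifies the relevant size $s$ and turns (2) into an isoperimetric inequality.

Let $\mathcal S$ be the set of powers of $16$ in $[256,256n]$, and put $\gamma_s(x)=\sqrt{\min(x,s)}$.

**Lemma 5.** *Let $\Psi=\Psi(\kappa,\ell)$. There is $s\in\mathcal S$ with $\ell/\Psi\le\sqrt s\le16\Psi$ for which the following hold.*

*(a) Every family of disjoint sets satisfies $\sum_j\gamma_s(|Q_j|)\le16\Psi\big(1+\frac4\kappa\sum_jw(\partial Q_j)\big)$.*

*(b) There is a measure $\nu$ on $V$ with $\nu(V)\le32\Psi$ such that $\gamma_s(|U|)\le\frac{256\Psi}{\kappa}w(\partial U)+\nu(U)$ for all $U\subseteq V$.*

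*Proof.* Taking the single set $V$ in (2) shows that $\Psi\ge\max(1,\sqrt\ell)$. Let $s$ be the smallest power of $16$ with $s\ge256$ and $\sqrt s\ge\ell/\Psi$. Either $s=256$, or $\sqrt s<4\ell/\Psi\le4\sqrt\ell$. In both cases $s\in\mathcal S$ and $\sqrt s\le16\Psi$.

(a) First suppose that $\sum_jw(\partial Q_j)\le\kappa/2$. Put $s'=s/256$ and $n_j=\min(|Q_j|,s')$. We claim that $\sum_j\sqrt{n_j}\le\Psi$.

If $s'=1$, the family is feasible in (2). Otherwise $\sqrt{s'}<\ell/(4\Psi)$ and $s'<\ell/16$. A minimal subfamily with $\sum_j\sqrt{n_j}>\Psi$ would then satisfy $\sum_jn_j\le\sqrt{s'}(\Psi+\sqrt{s'})\le\ell$. It would be feasible in (2), a contradiction. The claim follows, and so $\sum_j\gamma_s(|Q_j|)\le16\Psi$.

For a general family, put each set with boundary above $\kappa/4$ in a group of its own. Collect the others greedily into groups with total boundary in $(\kappa/4,\kappa/2]$, leaving at most one lighter group. There are at most $1+\frac4\kappa\sum_jw(\partial Q_j)$ groups, and each contributes at most $16\Psi$.

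(b) Let $\lambda=128\Psi/\kappa$. Choose disjoint nonempty sets maximizing $\sum_j[\gamma_s(|Q_j|)-\lambda w(\partial Q_j)]$. The maximum is nonnegative, so (a) gives $\sum_j\gamma_s(|Q_j|)\le32\Psi$. Let $\nu$ spread mass $\gamma_s(|Q_j|)$ uniformly over each $Q_j$.

Compare this family with the one consisting of $U$ and the sets $Q_j\setminus U$. The total boundary grows by at most $2w(\partial U)$. By concavity, $\gamma_s(|Q_j\setminus U|)\ge\gamma_s(|Q_j|)-\nu(Q_j\cap U)$. Maximality therefore implies $\gamma_s(|U|)-\nu(U)-2\lambda w(\partial U)\le0$. □

The algorithm never computes $\Psi$ or $\nu$.

### 3.1 Scores from an Exponential Relaxation

We use an unnormalized exponential potential of the kind found in parameter-free learning [15]. Combining such learners by adding their outputs is an idea of Cutkosky [7].

Consider finitely many experts $a$, with rates $\eta_a>0$ and initial weights $\pi_a>0$ of total mass at most one. On round $t$, expert $a$ offers a vector $\varphi_{a,t}\in\mathbb R^k$ and a bound $b_{a,t}\ge\|\varphi_{a,t}\|_1$. Define

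$$W_{a,t}=\pi_a\exp\Big(-\sum_{\text{active } j\le t}\big(\eta_a\nabla_j^{\mathsf T}\varphi_{a,j}+\tfrac12\eta_a^2b_{a,j}^2\big)\Big),\qquad \mathbf{Rel}_t=\sum_aW_{a,t},$$

$$\chi_t=\sum_{a:\ b_{a,t}>0}W_{a,t-1}\,e^{-\eta_a^2b_{a,t}^2/2}\,\frac{\sinh(\eta_ab_{a,t})}{b_{a,t}}\,\varphi_{a,t}.\tag{6}$$

**Lemma 6.** *For all coefficients $z_a\ge0$,*

$$\sum_t\nabla_t^{\mathsf T}\Big(\chi_t-\sum_az_a\varphi_{a,t}\Big)\le1+\sum_{a:\ z_a>0}z_a\Big(\frac1{\eta_a}\ln\frac{z_a}{\eta_a\pi_a}+\frac{\eta_a}2\sum_{\text{active }t}b_{a,t}^2\Big).$$

The proof is in the Appendix.

Our experts describe a labeling as a coarse labeling of a tree plus a linear correction. A *scheme* consists of:

- at most $n^2$ nonzero features $\phi_a:V\to\mathbb R$;
- a rooted tree $T$ with at most $2n$ nodes;
- weights $h(v,u)\ge0$, for $v\in V$ and $u\in T$, with $\sum_uh(v,u)\le1$.

A *representation* of $f$ consists of vectors $x_a\in\mathbb R^k$ and a labeling $g:T\to[k]$ such that

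$$e_{f(v)}=\sum_a\phi_a(v)x_a+\sum_uh(v,u)e_{g(u)}\quad\text{for all }v\in V.\tag{7}$$

Put $\Lambda=1+\ln n$, and let $\mathrm{sw}(g)$ count the edges of $T$ on which $g$ disagrees. The *cost* $B_s(f)$ is the minimum over representations of

$$\Lambda^{-1/2}\sum_a\|x_a\|_1\|\phi_a\|_2+\sqrt s\,(1+\mathrm{sw}(g)).$$

Suppose we have one scheme for each $s\in\mathcal S$, and a reference forecaster that outputs distributions $p_t$. Let $P$ be the law of a random labeling of $T$ in which the root is uniform, and every other node copies its parent with probability $1-\frac1{2n}$ and is uniform otherwise. Put $\epsilon=1/(|\mathcal S|(2kn^2+2))$. For each $s$ we use the following experts.

| Index | Vector $\varphi$ | Bound $b$ | Rate | Weight |
|---|---|---|---|---|
| feature $a$, class $i$, sign | $\pm\phi_a(v_t)e_i/\Vert\phi_a\Vert_2$ | $\lvert\phi_a(v_t)\rvert/\Vert\phi_a\Vert_2$ | $\sqrt\Lambda$ | $\epsilon$ |
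| labeling $g$ of $T$ | $\sum_uh(v_t,u)e_{g(u)}$ | $1$ | $s^{-1/2}$ | $\epsilon P(g)$ |
| one further expert | $-p_t$ | $1$ | $s^{-1/2}$ | $\epsilon$ |

**Lemma 7.** *With scores $\psi_t=p_t+\chi_t$, the expected number of mistakes exceeds that of the reference forecaster by at most one. For every $s\in\mathcal S$ and every $f$ that makes $\ell$ mistakes, it is also at most*

$$\ell+3\ell/\sqrt s+C\Lambda B_s(f).$$

*Proof.* The first claim follows from Lemma 6 with $z=0$ and (4) with $p=p_t$.

For the second we may assume $B_s(f)\le n$. Put $\delta=3/\sqrt s\le1$ and take an optimal representation. By (7), the vector $(1+\delta)e_{f(v_t)}-p_t$ equals $\sum_az_a\varphi_{a,t}$ for the following coefficients. Feature expert $(a,i)$, with the sign of $x_a(i)$, receives $(1+\delta)|x_a(i)|\,\|\phi_a\|_2$. Expert $g$ receives $1+\delta$, and the last expert receives $1$. These coefficients and $1/\epsilon$ are bounded by a polynomial in $n$.

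Now apply Lemma 6. No node repeats, so each feature expert has $\sum_tb_t^2\le1$. Together they contribute at most $C\sqrt\Lambda\sum_a\|x_a\|_1\|\phi_a\|_2$. Since $P(g)\ge\frac14(2nk)^{-1-\mathrm{sw}(g)}$, the other two experts contribute at most

$$C\Lambda\sqrt s\,(1+\mathrm{sw}(g))+\frac{(2+\delta)N}{2\sqrt s}.$$

The last term is at most $\delta N/2$, which cancels in (5). □

Although there are exponentially many labelings $g$, the weight of $g$ is $P(g)$ times a product of factors that each depend on one value $g(u)$. Their contribution to (6) is therefore computed by sum-product message passing on $T$. The transition matrix is a multiple of the identity plus a rank-one matrix, so this takes time $O(kn)$.

### 3.2 Schemes from Electrical Flows

Consider a network on $V\cup\{o\}$, where $o$ is an added root, with capacities $c_e\ge0$ and lengths $\rho_e>0$. Call $A=\sum_ec_e\rho_e$ its *area*.

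The key estimate bounds the trace of an inverse Laplacian under every choice of lengths. Isoperimetric bounds on individual resistances appear in [2]. Here we control their sum, by grounding the nodes in random order.

**Lemma 8.** *Suppose $c(\partial U)\ge\sqrt{|U|}$ for all $U\subseteq V$. Then the effective resistances under conductances $c_e/\rho_e$ satisfy*

$$\sum_{v\in V}\mathrm{Res}(v,o)\le2\Lambda A.$$

*Proof.* For $Z\subseteq V$, let $\Gamma_Z$ be the inverse of the principal submatrix of the Laplacian on $V\setminus Z$, padded with zeros. The sum in question is $\mathrm{trace}(\Gamma_\emptyset)$.

For $u\in Z$, let $\theta_u$ equal one at $u$, vanish on the rest of $Z\cup\{o\}$, and be harmonic elsewhere. Let $\mathcal E_u$ be its Dirichlet energy. The maximum principle gives $\theta_u\ge0$ and $\sum_{u\in Z}\theta_u\le1$. Block inversion gives

$$\Gamma_{Z\setminus\{u\}}=\Gamma_Z+\theta_u\theta_u^{\mathsf T}/\mathcal E_u.\tag{8}$$

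For $0<r<1$, the current leaving $U_r=\{\theta_u>r\}$ equals $\mathcal E_u$. By the hypothesis and Cauchy–Schwarz,

$$|U_r|\le c(\partial U_r)^2\le\mathcal E_u\sum_{e=xx'\in\partial U_r}\frac{c_e\rho_e}{|\theta_u(x)-\theta_u(x')|}.$$

Integrating against $2r\,dr$ yields

$$\|\theta_u\|_2^2\le\mathcal E_u\sum_{e=xx'}c_e\rho_e\big(\theta_u(x)+\theta_u(x')\big).$$

Hence $\sum_{u\in Z}\|\theta_u\|_2^2/\mathcal E_u\le2A$.

Let $D_j$ be the average of $\mathrm{trace}(\Gamma_Z)$ over sets of size $j$. Averaging the trace of (8) over $Z$ and $u\in Z$ gives $D_{j-1}-D_j\le2A/j$. Since $D_n=0$, we conclude that $D_0\le2\Lambda A$. □

We now fix the network. By [1], one can compute in polynomial time a graph on $V$ with $O(n)$ edges and positive weights $w'$ such that $w(\partial U)/2\le w'(\partial U)\le w(\partial U)$ for all $U$. Let $G^+$ be this graph together with a *root edge* from every node to $o$.

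A *routing* consists of:

- a set $R\subseteq V\cup\{o\}$ containing $o$;
- a tree $T$ on $R$, each of whose edges is realized by a path in $G^+$;
- for each $v\in V$, a unit flow $(\phi_e(v))_e$ from $v$ to a probability distribution $h(v,\cdot)$ on $R$.

The load of an edge $e$ of $G^+$ is

$$\mathrm{load}(e)=\Lambda^{-1/2}\|\phi_e\|_2+\sqrt s\cdot\#\{\text{paths that use }e\}.$$

A routing gives a scheme: the features are the nonzero $\phi_e$, and the weights $h(v,o)$ are set to zero. To represent $f$, put $X(v)=e_{f(v)}$ and $X(o)=0$. Let $x_e$ be the drop of $X$ along $e$, and let $g=f$ on $R\setminus\{o\}$, with $g(o)=1$. Flow conservation gives (7).

Let $E_f$ consist of the root edges and the edges on which $f$ disagrees. Then $x_e=0$ outside $E_f$, and the path of every tree edge on which $g$ disagrees meets $E_f$. Therefore

$$B_s(f)\le\sqrt s+2\sum_{e\in E_f}\mathrm{load}(e).\tag{9}$$

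**Lemma 9.** *Let $s\in\mathcal S$. Suppose capacities $c$ on $G^+$ satisfy $c(\partial U)\ge\gamma_s(|U|)$ for all $U\subseteq V$. Given lengths $\rho$, and without knowing $c$, one can compute in polynomial time a routing with $\sum_e\rho_e\,\mathrm{load}(e)\le CA+1$.*

The proof, in the Appendix, takes $R$ to be a net at size $s$ and uses electrical flows into $R$. To pass from lengths to a bound for every labeling, we use multiplicative weights, as Räcke [17] did for oblivious routing.

**Lemma 10.** *Given $\kappa$ and $s\in\mathcal S$, one can sample a scheme with $O(n)$ features in polynomial time. If $s$ is the value provided by Lemma 5 for $\ell$, then $\mathbb E B_s(f)\le C\Psi(\kappa,\ell)$ for every $f\in F_\kappa$.*

*Proof.* Let $m$ be the number of non-root edges. Given a distribution $\omega$ on them, assign length $\kappa(\omega_e+1/m)/w'_e$ to each, and length $1$ to every root edge.

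For the analysis, give non-root edges capacity $512\Psi w'_e/\kappa$, and give the root edge at $v$ capacity $\nu(v)$. By Lemma 5(b), the hypothesis of Lemma 9 holds with $A\le1056\Psi$. We obtain a routing with $\sum_e\rho_e\mathrm{load}(e)\le C\Psi$. If this sum exceeds $n$, use instead the routing with $R=\{o\}$ that sends each node along its root edge. Its sum is at most $n$. If $m=0$, the lemma now follows from (9).

Otherwise, give each non-root edge $e$ the payoff

$$\xi(e)=\frac{\kappa\,\mathrm{load}(e)}{w'_e}+\sum_{\text{root edges }e'}\mathrm{load}(e').$$

Then $0\le\xi(e)\le mn$ and $\sum_e\omega_e\xi(e)\le C\Psi$. Update $\omega$ by exponential weights for $\lceil(mn)^2\ln(2m)\rceil$ iterations. By the standard regret bound [6, Theorem 2.2], every edge has average payoff at most $C\Psi+1$.

Output the routing from a uniformly random iteration. The disagreeing edges of any $f\in F_\kappa$ have $w'$-weight at most $\kappa/2$. Hence $\mathbb E\sum_{e\in E_f}\mathrm{load}(e)\le\max_e\mathbb E\xi(e)$, and (9) finishes the proof. □

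### 3.3 The Algorithm

**Algorithm 1** Noise-Adaptive Prediction

**input** Weighted graph, parameter $\kappa$

1. Compute $M$. For each $s\in\mathcal S$, sample a scheme by Lemma 10.
2. For $t=1,\dots,n$:
   - Observe $v_t$, and obtain $p_t$ from a separate copy of the method of Corollary 4.
   - Compute $\chi_t$ by (6), and set $\psi_t=p_t+\chi_t$.
   - Predict $\widehat y_t\sim q(\psi_t)$ and observe $y_t$.
   - Compute $\nabla_t$ by (3) and update the experts.

**Theorem 11.** *Algorithm 1 uses polynomial pre-processing and $O(kn\log n)$ time per round. For every order and every label sequence,*

$$\mathrm{Reg}(\mathbf y)\le\min\Big\{\sqrt{(1-\tfrac1k)\,\mathrm{trace}(M)}+1,\ \ C\,\Psi(\kappa,\ell(\mathbf y))\log n\Big\}.$$

*In particular, it is $O(\log n)$-competitive.*

*Proof.* Each of the $O(\log n)$ schemes takes time $O(kn)$ per round. The first bound follows from Lemma 7 and Corollary 4.

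For the second, let $f\in F_\kappa$ make $\ell=\ell(\mathbf y)$ mistakes, and take $s$ from Lemma 5. Neither depends on the sampled schemes. By Lemmas 7 and 10, the regret is at most $3\ell/\sqrt s+C\Lambda\,\mathbb EB_s(f)\le C\Lambda\Psi(\kappa,\ell)$. Competitiveness follows from Lemma 1, because $\Psi$ is nondecreasing in $\ell$. □

The logarithm is necessary at every noise level up to $n^{1-\varepsilon}$, even with unlimited computation.

**Proposition 12.** *For all integers $\ell\ge0$ and $d\ge2$, there are a graph on $n=(\ell+1)(2^d-1)$ nodes and a value of $\kappa$ with the following property. Any algorithm that does not know the order has regret at least $\frac d{16}\mathcal V_{\mathbf v}(\kappa,\ell)$ for some $\mathbf v$ and some $\mathbf y$ with $\ell(\mathbf y)\le\ell$.*

*Proof.* Take $b=\ell+1$ disjoint paths on $2^d-1$ nodes each, and let $\kappa=2b$. Label each path by an independent uniform threshold. On each path, present the $d$ nodes of the binary search for the threshold, and then the other nodes from left to right. Each search label is a fair coin given the past, so the expected regret is at least $bd/2$.

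On each path this order splits into three monotone subsequences: the search nodes on either side of the threshold, and the rest. A learner who knows the order can repeat the last label seen in the current subsequence. Consider any label sequence with noise level at most $\ell$. This learner makes at most $3b$ mistakes at the starts of subsequences, three for each disagreeing edge of the comparator, and two for each noisy label. Thus $\mathcal V_{\mathbf v}(\kappa,\ell)\le8b$. □

## 4 Extensions

### 4.1 Polylogarithmic Time per Round

A *hierarchy* is a laminar family of sets that contains $V$ and all singletons. View it as a tree in which the edge above $Q$ has weight $w(\partial Q)$. It has *quality* $\alpha$ if, for every $U\subseteq V$, tree edges of total weight at most $\alpha\,w(\partial U)$ separate the leaves in $U$ from the other leaves.

For polynomially bounded integer weights, a hierarchy of height $O(\log n)$ and polylogarithmic quality can be found in near-linear time with high probability [21, 16].

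**Theorem 13.** *Given a hierarchy of height $H$ and quality $\alpha$, there is an algorithm that runs in time $O(kH\log n)$ per round and does not take $\kappa$ as input. For all $\kappa>0$ simultaneously, its regret is at most $C(\alpha+H)\Psi(\kappa,\ell(\mathbf y))\log n$.*

*Proof.* Use Lemma 7 with uniform $p_t$. For every $s$, the tree is the hierarchy, the features are the indicators $\mathbf 1_Q$, and $h(v,\{v\})=1$. A round involves at most $H+1$ features. If upward messages and their products at each node are stored, it reads and changes only those on one root-to-leaf path. This gives the running time.

Let $f\in F_\kappa$. For each class, delete tree edges that separate it from the other classes. Their total weight is at most $\alpha\kappa$. Each remaining component contains leaves of at most one class, so $f$ extends to a labeling $\tilde f$ of the tree that is constant on components. Let $\mathcal Q$ be the family of sets labeled differently from their parents. Then $\sum_{Q\in\mathcal Q}w(\partial Q)\le\alpha\kappa$.

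Take $s$ from Lemma 5. Let $g=\tilde f$ at the root and on sets of size at least $s$, where we put $x_Q=0$. Every other set $Q$ inherits $g$ from its parent $Q'$ and has $x_Q=e_{\tilde f(Q)}-e_{\tilde f(Q')}$. Then (7) holds by telescoping. Applying Lemma 5(a) at each depth gives

$$B_s(f)\le\sqrt s+2\sum_{Q\in\mathcal Q}\gamma_s(|Q|)\le16\Psi+32\Psi(H+4\alpha).$$

Lemma 7 completes the proof. □

### 4.2 Signed Graphs

For a general $L$, give the pair $uv$ weight $|L_{uv}|$. Say that $f$ *violates* this edge if $L_{uv}<0$ and $f(u)\ne f(v)$, or if $L_{uv}>0$ and $f(u)=f(v)$. With $\mathrm{viol}(f)$ the total violated weight, the quadratic form defining $F_\kappa$ equals

$$\kappa_0+2\,\mathrm{viol}(f),\qquad\kappa_0=\mathrm{trace}(L)+2\sum_{u<v}\min(L_{uv},0).$$

If no off-diagonal entry is positive, as for the normalized Laplacian, Theorem 11 applies with budget $\kappa-\kappa_0$. Otherwise even the minimum value $\kappa^*$ of the form is NP-hard to compute. For two classes, a competitive algorithm still exists.

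**Theorem 14.** *Let $k=2$, $\kappa>\kappa^*$ and $\beta=(\kappa-\kappa_0)/(\kappa-\kappa^*)$. There is a $(C\beta\log n)$-competitive algorithm with polynomial pre-processing and $O(n\log n)$ time per round. It does not need to know $\kappa^*$.*

Thus the ratio is $O(\log n)$ whenever the permitted violation is at least twice the minimum.

*Proof.* Write the labels as $\pm1$. The double cover has nodes $(v,\sigma)$ with $\sigma=\pm1$, and joins $(u,\sigma)$ to $(v,-\mathrm{sign}(L_{uv})\sigma)$ with weight $|L_{uv}|$. The lift $\tilde f(v,\sigma)=\sigma f(v)$ disagrees exactly on the lifts of violated edges. So the lift of any $f\in F_\kappa$ meets the budget $2(\kappa-\kappa_0)$.

Run Algorithm 1 on the cover with this budget, presenting the nodes $(v_t,+1)$. For the analysis, append the other nodes, labeled by the lift of the best comparator. Theorem 11 bounds the regret by $C\tilde\Psi\log n$, where $\tilde\Psi$ is (2) for the cover.

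Let $f^*$ attain $\kappa^*$. Each of the two level sets of $\tilde f^*$ projects bijectively onto $V$. Split the sets and the integers $n_j$ of a family attaining $\tilde\Psi$ between these level sets. One side retains value at least $\tilde\Psi/2$. Project it to $V$, dropping sets whose integer is zero.

An edge not violated by $f^*$ lifts within each level set, and the violated edges contribute at most $2\,\mathrm{viol}(f^*)\le\kappa-\kappa_0$. So the projected sets are disjoint and have total boundary at most $2(\kappa-\kappa_0)$.

Put $\Delta=\kappa-\kappa^*$. Group these sets as in Lemma 5(a), into at most $1+8\beta$ groups. Each group has total boundary at most $\Delta/2$ or is a single set, which can be replaced by $V$. Hence $\tilde\Psi\le18\beta\,\Psi(\Delta,\ell)$, where $\Psi$ refers to the weights $|L_{uv}|$.

Finally, multiply the labels and the comparator in the proof of Lemma 1, taken with budget $\Delta$, by $f^*$. The new comparator violates weight at most $\mathrm{viol}(f^*)+\Delta/2$, so it lies in $F_\kappa$. That proof then gives $\mathcal V_{\mathbf v}(\kappa,\ell)\ge\Psi(\Delta,\ell)/\sqrt8$. □

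Neither restriction in Theorem 14 can be dropped, as the Appendix shows.

**Proposition 15.** *If one-way permutations exist, there is $c>0$ such that no polynomial-time algorithm is $n^c$-competitive on signed graphs in either of two cases: (i) $k=2$ and $\kappa=\kappa^*$; (ii) $k=3$ and $\kappa>\kappa^*=\kappa_0$.*

## 5 Summary and Future Directions

The quantity $\Psi$ determines the minimax regret of node classification up to one logarithm, on every weighted graph, in every order and at every noise level. An algorithm with nearly linear time per round attains this bound without knowing the order or the noise. Polylogarithmic time per round costs further logarithmic factors in regret.

Proposition 12 does not rule out a ratio smaller than $\log n$ when the order is known or when $\ell=n^{1-o(1)}$, and we do not determine the best ratio in those cases. Another question is whether the ratio $O(\log n)$ is attainable at all noise levels in polylogarithmic time per round.

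## A Remaining Proofs

*Proof of Lemma 1.* Take a family attaining (2). Label the first $n_j$ nodes of $Q_j$, in the order $\mathbf v$, by independent fair coins in $\{1,2\}$. Give the rest of $Q_j$ the majority of these labels, and give all other nodes label $1$.

Let $f$ equal the majority label on each $Q_j$, and $1$ elsewhere. Its disagreeing edges weigh at most $\kappa/2$, and it makes at most $\sum_j\lfloor n_j/2\rfloor\le\ell$ mistakes. Any learner errs on at least half of the coins in expectation. With $\varepsilon_i$ independent random signs, the expected regret is therefore at least

$$\sum_j\tfrac12\,\mathbb E|\varepsilon_1+\dots+\varepsilon_{n_j}|\ge\sum_j\sqrt{n_j/8},$$

by the sharp Khinchin inequality [14]. □

*Proof of Lemma 6.* For $|x|\le b$, convexity gives $e^{-\eta x}\le\cosh(\eta b)-x\sinh(\eta b)/b$. Also $\cosh(\eta b)\le e^{\eta^2b^2/2}$. Applying both with $x=\nabla_t^{\mathsf T}\varphi_{a,t}$ yields the admissibility condition

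$$\nabla_t^{\mathsf T}\chi_t+\mathbf{Rel}_t\le\mathbf{Rel}_{t-1},$$

which is trivial on inactive rounds. Hence $\sum_t\nabla_t^{\mathsf T}\chi_t\le1-\sum_aW_{a,n}$. By definition,

$$-\sum_t\nabla_t^{\mathsf T}\varphi_{a,t}=\frac1{\eta_a}\ln\frac{W_{a,n}}{\pi_a}+\frac{\eta_a}2\sum_{\text{active }t}b_{a,t}^2.$$

Multiply by $z_a$, sum over $a$, and use $x\ln(W/\pi)-W\le x\ln(x/\pi)$ with $x=z_a/\eta_a$. □

*Proof of Lemma 9.* Let $d$ be the shortest-path metric of $\rho$, and write $s=16^J$. Let $r_j(v)$ be the least radius at which the closed ball around $v$ contains either $o$ or at least $16^j$ nodes. Put $r=r_J$.

**Step 1: $\sum_vr(v)\le16\sqrt s\,A$.** Regard edge $e$ as a segment of length $\rho_e$ and density $c_e$, so that the total mass is $A$. Fix $1\le j\le J$, and let $O_v$ be the open ball of radius $r_j(v)/2$ around $v$ in this space.

For $r_{j-1}(v)\le x<r_j(v)/2$, the set of nodes within distance $x$ of $v$ excludes $o$ and has size at least $16^{j-1}$. Its boundary thus has capacity at least $4^{j-1}$. Every boundary edge contains a point at distance $x$ from $v$. Integrating over $x$, the mass of $O_v$ is at least $4^{j-1}(r_j(v)/2-r_{j-1}(v))$.

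Each point lies in fewer than $16^j$ of the balls $O_v$. Indeed, if $O_v$ is the largest one containing it, all their centers are at distance less than $r_j(v)$ from $v$. Summing over $v$ gives

$$\sum_vr_j(v)\le2\sum_vr_{j-1}(v)+8\cdot4^jA.$$

Since $r_0=0$, induction gives $\sum_vr_j(v)\le16\cdot4^jA$.

**Step 2: the tree.** We use the greedy rule of [13] and a moat argument as in [11]. Start with $R=\{o\}$. Scan the nodes by increasing $r(v)$, and add $v$ whenever $d(v,R)>4r(v)$. At the end, $d(v,R)\le4r(v)$ for all $v$. Also $d(u,u')>4r(u)$ for distinct $u,u'\in R$ with $u\neq o$.

Let $T$ be a minimum spanning tree of $(R,d)$, realized by shortest paths, and let $\tau$ be its length. Rooting it at $o$ shows that $\sum_{u\in R\setminus\{o\}}r(u)\le\tau/4$.

For $x\ge0$, join two points of $R$ if their distance is at most $2x$. Let $K(x)$ be the number of components that do not contain $o$. By Kruskal's rule, $\tau=2\int_0^\infty K(x)\,dx$.

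The $x$-neighborhoods of these components are disjoint subsets of $V$. If a component contains a point with $r(u)\le x$, its neighborhood has at least $s$ nodes, and so has boundary capacity at least $\sqrt s$. The number of other components is at most the number of $u\in R\setminus\{o\}$ with $r(u)>x$.

Consider an edge $e=vv'$, and put $x^*=(d(v,R)+\rho_e+d(v',R))/2$. For $x\ge x^*$, both endpoints lie in the neighborhood of one component. So $e$ leaves a neighborhood through $v$ only when $d(v,R)\le x<x^*$, and similarly for $v'$. These two intervals have total length $\rho_e$. The boundary capacities therefore integrate to at most $A$, and

$$\tau\le2A/\sqrt s+\tau/2.$$

Hence the paths contribute $\sqrt s\,\tau\le4A$ to $\sum_e\rho_e\mathrm{load}(e)$.

**Step 3: the flows.** Add an auxiliary edge from each $v$ to $o$, with capacity $s^{-1/2}$ and length $4r(v)>0$. By Step 1, the new area is $A'\le65A$. Every $U\subseteq V$ now has boundary capacity at least $\gamma_s(|U|)+|U|/\sqrt s\ge\sqrt{|U|}$.

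Let $(\phi_e(v))_e$ be the unit electrical current from $v$ to $o$ under conductances $c_e/\rho_e$. Its energy is $\mathrm{Res}(v,o)$. By Cauchy–Schwarz and Lemma 8,

$$\sum_e\rho_e\|\phi_e\|_2\le\Big(A'\sum_{e:\ c_e>0}\frac{\rho_e}{c_e}\|\phi_e\|_2^2\Big)^{1/2}=\Big(A'\sum_v\mathrm{Res}(v,o)\Big)^{1/2}\le65\sqrt{2\Lambda}\,A.$$

All currents on edges at $o$ point toward $o$. Redirect the current on the auxiliary edge at $v$ along a shortest path from $v$ to $R$. That path has length at most $4r(v)$, so by the triangle inequality the sum does not increase. The result is a family of unit flows in $G^+$ to probability distributions on $R$.

The set $R$ and the tree $T$ depend only on $\rho$ and $s$. Given $R$, minimizing $\sum_e\rho_e\|\phi_e\|_2$ over such flows is a second-order cone program that does not involve $c$. We solve it to additive error one in polynomial time. □

*Proof of Proposition 15.* By the Blum–Micali construction [3; 4, Section 3.4], there is a polynomial-size circuit that maps a uniform $d$-bit seed $x$ to a permutation $\pi(x)$ and to $d$ further bits. These bits are computationally indistinguishable from uniform, even given $\pi(x)$. Write the circuit with AND and NOT gates, and fix the wires carrying $\pi(x)$. Exactly one assignment to the wires is consistent.

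We encode this system in a signed graph with $n=\mathrm{poly}(d)$ nodes, so that $F_\kappa$ consists of that assignment up to renaming the classes.

(i) Use a reference node $v_0$, and let a wire node $v$ carry the bit $(1+f(v)f(v_0))/2$. Add the penalty $uv-2(u+v)z+3z$ for each gate $z=u\wedge v$. Add $(u+z-1)^2$ for each NOT gate, and $(u-b)^2$ for each wire fixed to $b$. Each penalty is nonnegative and vanishes exactly when its constraint holds. Their sum is a quadratic form in $f$ plus a constant, and its minimum value is known.

(ii) Use only negative unit edges and take $\kappa=\kappa_0+1$. Then $F_\kappa$ is the set of proper 3-colorings. Start with a reference triangle, and call its colors $0,1,2$.

For each wire $u$ and each ordered pair of colors $a\ne b$, create a node $u_{ab}$ adjacent to the reference node of the third color. Join $u_{ab}$ to $u_{a'b'}$ whenever $a\neq a'$ and $b\ne b'$. These six nodes have exactly two proper colorings: every $u_{ab}$ has color $a$ (bit 0), or every $u_{ab}$ has color $b$ (bit 1).

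A NOT gate swaps the indices. A wire is fixed by joining $u_{01}$ to a reference node. For a gate $z=u\wedge v$, add a node adjacent to $u_{01},u_{21},v_{02},z_{01}$, and join $z_{01}$ to $v_{12}$. The new node must have color $1$ if $u=0$, color $2$ if $(u,v)=(1,0)$, and color $0$ if $u=v=1$. In each case the only proper extension has $z=u\wedge v$.

In both constructions, present the reference nodes first, followed by one node for each of the $d$ further bits. The reference labels determine all the others, so $\mathcal V_{\mathbf v}(\kappa,0)\le3$. The graph is computed from $\pi(x)$ alone. A polynomial-time learner therefore makes at least $d/3$ expected mistakes for large $d$, since otherwise it would distinguish the $d$ bits from uniform. As $n=\mathrm{poly}(d)$, the claim follows. □
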